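# Derivative-Free Conjugate Gradient Projection Methods Can Diverge in Compressive Sensing, Even under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many derivative-free projection methods solve the $\ell_1$-regularized least squares problem through the equation $\min\{z,Hz+c\}=0$, which is taken to be monotone for every sensing matrix $A$. We determine exactly when it is monotone. In particular, $\|A\|\le\sqrt2$ is sufficient, $\|A\|\le2$ is necessary, and no $m\times n$ matrix with unit columns and $n>5m/2$ qualifies. Our main result is that convergence itself can fail. Fix any line search parameters for the DF-MLSCD method of Ibrahim et al. (Filomat, 36(6), 2011–2024) and any restricted isometry constant in $(0,1)$. If $n/s$ is large enough, then for every nonzero $s$-sparse signal there is a matrix with $O(s\log(n/s))$ rows, meeting that constant, for which the method diverges geometrically from its standard starting point for all small regularization parameters. We also describe the form of all locally Lipschitz reformulations that use one gradient, at a linear image of the unknown, and are monotone for all data. They need at least $2n$ unknowns, and on one of this size the method converges linearly for every $A$.

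*2020 Mathematics Subject Classification.* 90C30, 90C33, 65K05.

*Keywords.* Compressive sensing, Monotone equations, Conjugate gradient method, Projection method, Divergence.

## 1. Introduction

Compressive sensing seeks a sparse signal $\bar x\in\mathbf R^n$ from data $b=A\bar x$, where $A\in\mathbf R^{m\times n}$ and $m<n$. The usual model is

$$\min_x f(x):=\tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1}$$

The restricted isometry constant $\Delta_{2s}(A)$ is the least $\Delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\Delta\|x\|^2$ for all $2s$-sparse $x$. If $\Delta_{2s}(A)<\sqrt2-1$, every $s$-sparse $\bar x$ is the unique solution of $Ax=b$ of least $\ell_1$-norm [1], so the minimizers of (1) tend to $\bar x$ as $\tau\to0$. Gaussian matrices with entries $N(0,1/m)$ attain any prescribed constant with high probability using $m=O(s\log(en/s))$ rows [2].

This article asks whether derivative-free conjugate gradient (CG) projection methods solve (1). We first recall the reformulation on which they rest.

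### 1.1. Reformulation of the Model

Following Figueiredo et al. [3], write $x=u-v=Xz$ with $z=(u,v)\ge0$ and $X=[I,\,-I]$. Then (1) becomes a convex quadratic program on $E=\mathbf R^{2n}_+$. Its optimality condition, used by Xiao et al. [4], is

$$G(z):=\min\{z,Hz+c\}=0,\qquad H=X^TA^TAX,\quad c=\tau\mathbf 1-X^TA^Tb. \tag{2}$$

On the basis of [4, Lemma 2.2], $G$ is commonly treated as monotone with no condition on $A$. Equation (2) is then solved by combining a CG direction with the hyperplane projection of Solodov and Svaiter [5]; see [6, 7, 8] and, for a recent example, [9]. The DF-MLSCD method of Ibrahim et al. [8], built on the direction of Stanimirović et al. [10], is of this kind.

Some condition on $A$ is needed, however. For the scalar data $A=3$, $b=0$, $\tau=1$ we have $G(0)=0$ and $G(2,1)=(2,-8)$, so $G$ is not monotone even on $E$.

The closest earlier work is that of Zhao and Li [11]. They observed that the natural residual of a monotone variational inequality need not be monotone, and proved that it is monotone for a cocoercive operator and a short enough step. For (2), their condition reads $\|A\|\le\sqrt2$. On the other hand, $G$ is always monotone in the inner product defined by $I+H$. This is essentially the inequality behind the methods of He [12] and of Solodov and Tseng [13]. One might therefore expect that only the proofs need repair, at least for good sensing matrices.

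We show that this is not so.

1. **Divergence.** For all line search parameters, DF-MLSCD diverges geometrically on an open set of instances (Theorem 3.7). Divergence also occurs from the standard starting point, for noiseless sparse signals and matrices with arbitrarily small restricted isometry constant and $O(s\log(n/s))$ rows (Theorem 4.1). The same holds for several other CG parameters and for the plain residual direction.
2. **Other directions.** Consider any directions built from past iterates and residuals that satisfy the usual descent and boundedness conditions with fixed constants. With the same line search, the error can grow by a factor of order $\|A\|^2$ in each of any prescribed finite number of iterations (Theorem 3.8).
3. **The monotone range.** We give a necessary and sufficient condition for $G$ to be monotone (Theorem 3.3). The bound $\sqrt2$ is sharp for monotonicity, and also for local stability under general descent directions (Proposition 3.5).
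4. **Reformulations.** A locally Lipschitz reformulation that uses one gradient, at a linear image of the unknown, and is monotone for all data must be affine in that gradient and have at least $2n$ unknowns. A classical augmented Lagrangian map attains this size (Theorem 3.9).

The convergence theorem of [8] for monotone equations is not in question. What fails is its application to (1) for general $A$.

Section 2 states the algorithm, Section 3 analyzes it, and Section 4 applies the results to signal and image recovery.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector, and $P_E$ is the projection onto $E$, which is nonexpansive. Vector inequalities are componentwise. We write $x_\pm=\max\{\pm x,0\}$ and $\iota(x)=(x_+,x_-)$. The map $\iota$ is nonexpansive, preserves norms, and satisfies $X\iota(x)=x$. The standard starting point is $\iota(A^Tb)$.

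## 2. Algorithm

We state the method of [8] with zero tolerance and a general CG parameter. Write $G_k=G(w_k)$.

**Algorithm 2.1.**

**Input.** A point $w_0\in E$ and constants $\kappa,\gamma>0$, $\xi\in(0,1)$. Set $k=0$.

**Step 0.** If $G_k=0$, stop. Otherwise take $d_0=-G_0$ or, for $k\ge1$,

$$d_k=-G_k+\delta_k\Big(I-\frac{G_kG_k^T}{\|G_k\|^2}\Big)s_{k-1}. \tag{3}$$

**Step 1.** Let $\alpha_k$ be the first $\alpha$ among $\kappa,\kappa\xi,\kappa\xi^2,\dots$ such that

$$-G(w_k+\alpha d_k)^Td_k\ge\gamma\alpha\|d_k\|^2. \tag{4}$$

**Step 2.** Put $s_k=\alpha_kd_k$ and $z_k=w_k+s_k$.

**Step 3.** Put

$$w_{k+1}=P_E\Big[w_k+\frac{G(z_k)^Ts_k}{\|G(z_k)\|^2}\,G(z_k)\Big], \tag{5}$$

increase $k$ by one and go to Step 0.

Whatever $\delta_k$ is, (3) gives $G_k^Td_k=-\|G_k\|^2$. Put $q_k=\|G_k\|/\|G_{k-1}\|$. The CD and LS parameters then coincide with the Fletcher–Reeves and Polak–Ribière–Polyak parameters:

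$$\delta_k^{CD}=q_k^2,\qquad \delta_k^{LS}=q_k^2-\frac{G_k^TG_{k-1}}{\|G_{k-1}\|^2}.$$

DF-MLSCD uses $\delta_k=\max\{0,\min\{\delta_k^{LS},\delta_k^{CD}\}\}$. All three choices, with or without restarts, satisfy

$$\delta_k=0\quad\text{or}\quad|\delta_k-q_k^2|\le q_k. \tag{6}$$

**Lemma 2.2.** *For continuous $G$ the algorithm is well defined, and $\|w_{k+1}-w_k\|\le\|s_k\|$. Under (6), $\|d_k+G_k\|\le(q_k^2+q_k)\|s_{k-1}\|$.*

*Proof.* The left side of (4) tends to $\|G_k\|^2>0$ as $\alpha\to0$, so the search ends. Also (4) forces $G(z_k)\ne0$. The increment in (5) is an orthogonal projection of $s_k$, which gives the first bound. The second follows from (3) and (6). □

## 3. Convergence Analysis

**Assumption 3.1.** Whenever the direction (3) is used, (6) holds for every $k\ge1$.

### 3.1. The monotone range

The first lemma is the standard argument of [5], combined with an error bound.

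**Lemma 3.2.** *Let $G$ be any continuous, piecewise affine map that is monotone on the whole space. Suppose its zero set $Z$ is nonempty and lies in the closed convex set $E$. Then Algorithm 2.1 stops at a point of $Z$ or converges R-linearly to one.*

*Proof.* Let $L$ be a Lipschitz constant of $G$. By (4) and monotonicity,

$$\gamma\|s_k\|^2\le-G(z_k)^Ts_k\le-G_k^Ts_k,$$

so $\|s_k\|\le\|G_k\|/\gamma$. Hence $\|G(z_k)\|$ and $\|G_{k+1}\|$ are at most $(1+L/\gamma)\|G_k\|$. Lemma 2.2 now gives $\|G_k\|\le\|d_k\|\le C\|G_k\|$ with $C=1+(2+L/\gamma)/\gamma$. Every $\alpha\le1/((L+\gamma)C^2)$ satisfies (4), so $\alpha_k$ is bounded away from zero.

For $z^*\in Z$ we have $G(z_k)^T(z_k-z^*)\ge0$. Thus (4) and (5) give, for some $\sigma>0$,

$$\|w_{k+1}-z^*\|^2\le\|w_k-z^*\|^2-\frac{\gamma^2\|s_k\|^4}{\|G(z_k)\|^2}\le\|w_k-z^*\|^2-\sigma\|G_k\|^2 .$$

Polyhedral multifunctions are locally upper Lipschitz [14]. Applied to $G^{-1}$, this gives $\operatorname{dist}(w,Z)=O(\|G(w)\|)$ on bounded sets. So $\operatorname{dist}(w_k,Z)$ decreases geometrically. Finally, $\|w_{k+1}-w_k\|\le(L/\gamma)\operatorname{dist}(w_k,Z)$. □

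For $S\subseteq\{1,\dots,n\}$, let $A_S$ consist of the columns $a_i$, $i\in S$, and let $\Pi_S$ be the orthogonal projector onto their span. Define

$$\nu(A)=\max_S\big\|\Pi_S(2AA^T-A_SA_S^T)\Pi_S\big\|.$$

**Theorem 3.3.** *For any $b$ and $\tau$, the map (2) is monotone on $\mathbf R^{2n}$ if and only if $\nu(A)\le4$.*

*Proof.* Each affine piece of $G$ has a matrix $J_T$ whose rows in $T\subseteq\{1,\dots,2n\}$ come from $H$ and whose other rows come from $I$. With $W=[A,-A]$ and $p=W_Ty_T$,

$$y^TJ_Ty=\|p\|^2+p^TW_{T^c}y_{T^c}+\|y_{T^c}\|^2 .$$

The minimum over $y_{T^c}$ is $\|p\|^2-\frac14\|W_{T^c}^Tp\|^2$. Let $S$ be the set of $i$ such that $T$ meets $\{i,n+i\}$. Then $p$ ranges over the span of $A_S$, and

$$\|W_{T^c}^Tp\|^2\le2\|A^Tp\|^2-\|A_S^Tp\|^2,$$

with equality if $T$ contains no pair $\{i,n+i\}$. If $\nu(A)\le4$, all the forms $y^TJ_Ty$ are therefore nonnegative. Integration along segments shows that $G$ is monotone.

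Conversely, suppose some $S$ gives a norm above $4$. It suffices to find a point near which $G$ is affine, with $T$ containing exactly one of $i,n+i$ for each $i\in S$ and nothing else.

Let $g(x)=A^T(Ax-b)$. If $x_i-2g_i(x)$ vanishes identically, then $\|a_i\|^2=1/2$ and $a_i$ is orthogonal to the other columns. Such an index contributes only a separate eigenvalue $1/2$ and can be deleted from $S$. We may thus choose $x$ with $x_i\ne2g_i(x)$ for all $i\in S$.

For $i\in S$, take $v_i$ strictly between $\tau+g_i(x)-x_i$ and $\tau-g_i(x)$. For $i\notin S$, take $v_i$ below both numbers. The point $(x+v,v)$ has the required property. □

**Corollary 3.4.** *The map (2) is monotone if $\|A\|\le\sqrt2$ and is not monotone if $\|A\|>2$. Both constants are sharp. If $A$ has unit columns and $n>5m/2$, it is not monotone.*

*Proof.* Clearly $\nu(A)\le2\|A\|^2$, and $S=\{1,\dots,n\}$ gives $\nu(A)\ge\|A\|^2$. The rows $(t,0)$ and $t\mathbf 1^T/\sqrt n$ have $\nu=t^2$ and $\nu=(2-1/n)t^2$, which proves sharpness. For unit columns, singletons give

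$$\nu(A)\ge\max_i2\|A^Ta_i\|^2-1\ge\frac2n\|A^TA\|_F^2-1\ge\frac{2n}m-1,$$

because $A^TA$ has trace $n$ and rank at most $m$. □

Convergence proofs in this area typically use the direction only through the conditions

$$G_k^Td_k\le-\sigma\|G_k\|^2,\qquad\|d_k\|\le C\|G_k\|. \tag{7}$$

Beyond $\sqrt2$, these conditions do not even ensure local stability.

**Proposition 3.5.** *For every $\Lambda>\sqrt2$ there is an instance with $\|A\|<\Lambda$ and an isolated zero $z^*$ of $G$ with the following property. For all small $\gamma$ and all $\kappa,\xi$, there is a direction rule satisfying (7) for which Steps 1–3 give $\|w_{k+1}-z^*\|\ge2\|w_k-z^*\|$ whenever $w_k\ne z^*$ is close enough to $z^*$.*

*Proof.* For large $n$, choose a row $A$ with entries $a_1>a_2=\dots=a_n>0$ such that $\|A\|<\Lambda$ and $2\|A\|^2-a_1^2>4$. Let $\tau=a_1$ and $b=a_1+1$. Then $z^*=(1,0,\dots,0)$ is a zero, and $G(z)=J(z-z^*)$ near it, where $J=J_{\{1\}}$ is invertible.

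By the proof of Theorem 3.3, for small $\gamma$ the symmetric set

$$\mathcal Y=\{y:\|y\|=1,\ y^TJy\le-2\gamma\}$$

has nonempty interior in the sphere. So there is $\sigma'>0$ such that we can always choose $y\in\mathcal Y$ with $G_k^Ty\le-\sigma'\|G_k\|$. Take $d_k=C\|G_k\|y$, which satisfies (7).

With $t=\kappa C\|G_k\|$ and $w_k$ close to $z^*$, we have $G(w_k+\kappa d_k)=t(Jy+O(1/C))$. Hence $\alpha_k=\kappa$ for large $C$. Since $y_1(Jy)_1\le y^TJy\le-2\gamma$, the first coordinate of the increment in (5) has modulus at least

$$t\big(4\gamma^2/\|J\|^2-O(1/C)\big).$$

For large $C$ this exceeds $3\|w_k-z^*\|$. Near $z^*$, the projection $P_E$ leaves that coordinate unchanged. □

### 3.2. Divergence

The directions in Proposition 3.5 are artificial. We now turn to Algorithm 2.1 itself.

When $\|A\|$ is large, the minimum in (2) hides the large positive entries of $Hz+c$. These are the entries that signal an overshoot, so (4) can accept a step that is far too long. We construct a matrix for which this happens in every second or third iteration.

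For a small $\zeta>0$ put $\eta=\zeta/4$, $\mu=\zeta^4$ and $a=1-\zeta^6/2$. Define

$$\phi=\Big(\sqrt{1-\eta^2},\frac\eta{\sqrt2},\frac\eta{\sqrt2}\Big),\qquad\psi=\frac{(0,1,-1)}{\sqrt2},\qquad N_0=\phi\phi^T+\mu\psi\psi^T .$$

The vectors $\phi,\psi$ are orthonormal. Write $g[\theta]=\phi+\theta\psi$. Then $N_0g[\theta]=g[\mu\theta]$, and $g[\theta]>0$ exactly when $|\theta|<\eta$. Let

$$\Theta=\{\theta:\zeta/2\le|\theta|\le3\zeta/4\}.$$

**Lemma 3.6.** *Given $\xi\in(0,1)$, the following hold for all small $\zeta$ and all $\theta\in\Theta$, with $g_0=g[\theta]$ and $g_1=N_0^2g_0$.*

*(i) $N_0g_0>0$, $g_1>0$ and $\varpi:=(g_0)_-^TN_0g_0>0$.*

*(ii) Let $\beta=(g_0)_+^Tg_1/\|g_1\|^2$, $r=(g_0)_+-\beta g_1$ and $p=\beta g_1-g_0$. Then $N_0p>0$ and $r^TN_0p<0$.*

*(iii) $h:=g_1-aN_0g_1>0$, while $g_1-(a/\xi)N_0g_1<0$.*

*(iv) With $\hat h=a(g_1^Th)h/\|h\|^2$, the vector $g_1-N_0\hat h$ is a positive multiple of $g[\theta^+]$ for some $\theta^+$ in the interior of $\Theta$.*

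*Proof.* By exchanging the last two coordinates, we may assume $\theta=\zeta t$ with $t\in[1/2,3/4]$. Put $\theta_1=\mu^2\theta=\zeta^9t$, so that $g_1=g[\theta_1]$.

(i) We have $\theta_1<\mu\theta<\eta<\theta$ and $(g_0)_-=(0,0,(\theta-\eta)/\sqrt2)$.

(ii) Direct calculation gives

$$\beta=\frac{1+\theta\theta_1+(\theta-\eta)(\eta-\theta_1)/2}{1+\theta_1^2}=1+\frac{\eta(\theta-\eta)}2+O(\zeta^{10}),$$

and $\eta(\theta-\eta)/2\ge\zeta^2/32$. Hence $N_0p=(\beta-1)g[\theta']$, where

$$\theta'=-\frac{\mu(\theta-\beta\theta_1)}{\beta-1}$$

is negative and $O(\zeta^3)$. So $N_0p>0$. Since $r^Tg_1=0$ and $r^T\psi=(\theta+\eta)/2-\beta\theta_1>0$, we get $r^Tg[\theta']=(\theta'-\theta_1)r^T\psi<0$.

(iii) We have $h=(1-a)g[\omega]$ with

$$\omega=\frac{(1-a\mu)\theta_1}{1-a}=2t\zeta^3\big(1+O(\zeta^4)\big)<\eta .$$

Also $a/\xi\to1/\xi>1$ as $\zeta\to0$. So the second vector equals $(1-a/\xi)g[\theta'']$ with $\theta''=O(\zeta^9)$, and it is negative.

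(iv) The vector $(1+\omega^2)(g_1-N_0\hat h)$ equals

$$(1+\omega^2)g[\theta_1]-a(1+\theta_1\omega)g[\mu\omega].$$

Its $\phi$-coefficient is $\zeta^6(\frac12+4t^2+O(\zeta^4))$, and its $\psi$-coefficient is $-2t\zeta^7(1+O(\zeta^2))$. Thus

$$\theta^+=-\zeta\Big(\frac{4t}{1+8t^2}+O(\zeta^2)\Big).$$

The function $4t/(1+8t^2)$ maps $[1/2,3/4]$ onto $[6/11,2/3]$, which lies inside $(1/2,3/4)$. □

Fix such a $\zeta=\zeta(\xi)$. Let $x^\circ$ be the unit vector in the direction of $g[5\zeta/(8\mu)]$, so that $N_0x^\circ$ is a positive multiple of $g[5\zeta/8]$.

**Theorem 3.7.** *For all $\kappa,\gamma,\xi$ there are $\epsilon,\sigma_0>0$ with $\sigma_0/\epsilon\ge2$ such that the following holds in every dimension. Let $U\in\mathbf R^{n\times3}$ be nonnegative with orthonormal columns, and put $N=UN_0U^T$. Let $\lambda=a/(\kappa\xi^j)\ge1/\epsilon$ for an integer $j\ge0$. Suppose that $0\ne w_0\in E$ and*

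$$\|A^TA-\lambda N\|\le\epsilon\sqrt\lambda,\qquad\Big\|\frac{w_0}{\|w_0\|}-\iota(Ux^\circ)\Big\|\le\epsilon,\qquad\|c\|\le\epsilon\lambda\|w_0\|. \tag{8}$$

*Then Algorithm 2.1 applied to (2) never stops, and*

$$\|Xw_k\|\ge(\sigma_0\lambda)^{\lceil k/3\rceil}\|w_0\|\qquad(k\ge1).$$

*In particular, $f(Xw_k)\to\infty$.*

*Proof.* Below, $o(1)$ denotes a number or vector whose norm tends to zero with $\epsilon$, at a rate depending only on $\kappa,\gamma,\xi$. Constants implied by $O$ and $\asymp$ depend only on the same parameters. Lemma 3.6 holds with uniform margins because $\Theta$ is compact.

The columns of $U$ have disjoint supports, so $(Uy)_\pm=Uy_\pm$. We therefore identify $y\in\mathbf R^3$ with $Uy$. By (8),

$$Hz+c=\lambda(NXz,-NXz)+e(z),\qquad\|e(z)\|\le2\epsilon\sqrt\lambda\|z\|+\|c\|. \tag{9}$$

Comparing (2) with $\min\{0,\lambda(NXz,-NXz)\}=-\lambda\iota(-NXz)$ gives

$$\|G(z)+\lambda\iota(-NXz)\|\le\|z\|+\|e(z)\|. \tag{10}$$

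Call $k$ a *return index of scale* $\rho>0$ if, for some $\theta\in\Theta$,

$$NXw_k=\rho g[\theta],\qquad\|w_k\|\le K\rho,\qquad\|d_k+G_k\|\le K\rho,\qquad\|c\|\le K\epsilon\lambda\rho. \tag{11}$$

Here $K$ is a large constant. The leading terms computed below do not involve $K$, so we may fix $K$ first and $\epsilon$ afterwards. By (8), $0$ is a return index of scale $\asymp\|w_0\|$.

Let $k$ be a return index. We show that $k+2$ or $k+3$ is another. Multiplying $c$ and all iterates by a positive number preserves the algorithm, so we take $\rho=1$. We use the notation of Lemma 3.6.

**(a) A long step.** By (10) and (11), both $-G_k$ and $d_k$ equal $\lambda(\iota(-g_0)+o(1))$. At the first trial point $z=w_k+\kappa d_k$, (10) and Lemma 3.6(i) give

$$G(z)=-\kappa\lambda^2\big((N_0g_0,0)+o(1)\big),\qquad-G(z)^Td_k=\kappa\lambda^3(\varpi+o(1)).$$

The right side of (4) is $O(\lambda^2)$, so $\alpha_k=\kappa$. By (5),

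$$w_{k+1}=\rho_1\big((N_0g_0,0)+o(1)\big),\qquad\rho_1=\frac{\kappa\lambda\varpi}{\|N_0g_0\|^2}\asymp\lambda .$$

The projection does not affect this estimate, because the leading term lies in $E$.

Now divide $c$ and all iterates by $\rho_1$. With $\chi=\|N_0g_0\|^2/\varpi$, we have in the new units

$$w_{k+1}=(N_0g_0,0)+o(1),\qquad s_k=\chi\,\iota(-g_0)+o(1),\qquad\|c\|=o(1),$$

$$G_{k+1}=-\lambda\big((0,g_1)+o(1)\big),\qquad q_{k+1}\asymp\lambda .$$

**(b) The CG term produces a negligible step.** Suppose $\delta_{k+1}\ne0$. By (6), it is positive and of order $\lambda^2$. The second term of (3) then dominates, and

$$d_{k+1}=\delta_{k+1}\chi\,(\bar d+o(1)),\qquad\bar d=((g_0)_-,r),\qquad X\bar d=p .$$

Consider any trial point $z=w_{k+1}+\alpha d_{k+1}$ and put $t=\alpha\delta_{k+1}\chi$. Since $g_1+tN_0p>0$, (10) gives

$$G(z)=-\lambda\big((0,g_1+tN_0p)+(1+t)o(1)\big).$$

Using $r^Tg_1=0$, we obtain

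$$-G(z)^Td_{k+1}=\lambda\delta_{k+1}\chi\big(t\,r^TN_0p+(1+t)o(1)\big).$$

By Lemma 3.6(ii), this can be positive only if $t=o(1)$. So the accepted step satisfies $s_{k+1}=o(1)$. Lemma 2.2 and (10) then give $w_{k+2}=w_{k+1}+o(1)$, $q_{k+2}=1+o(1)$ and $d_{k+2}+G_{k+2}=o(1)$.

Put $l=k+1$ if $\delta_{k+1}=0$, and $l=k+2$ otherwise. In both cases,

$$w_l=(N_0g_0,0)+o(1),\qquad d_l=-G_l+o(1),\qquad G_l=-\lambda\big((0,g_1)+o(1)\big). \tag{12}$$

**(c) The next search rejects every $\alpha>a/\lambda$.** By the choice of $\lambda$, such a trial value has $t:=\alpha\lambda\ge a/\xi$. The leading term given by (10) now contributes zero to (4), so we need a finer estimate.

Let $z'=w_l-\alpha G_l$. The map $G$ has Lipschitz constant $O(\lambda)$, so (12) gives

$$G(w_l+\alpha d_l)^Td_l=-G(z')^TG_l+t\lambda\,o(1). \tag{13}$$

Moreover,

$$NXw_l=g_1+o(1),\qquad NXz'=g_1-tN_0g_1+t\,o(1),$$

and both vectors lie exactly in the range of $U$. Let $\upsilon=U\mathbf 1$, so $\|\upsilon\|^2=3$. By Lemma 3.6(i) and (iii), there are constants $0<\sigma_1<\sigma_2$ with

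$$\sigma_1\upsilon\le NXw_l\le\sigma_2\upsilon,\qquad\sigma_1t\upsilon\le-NXz'\le\sigma_2t\upsilon. \tag{14}$$

Put $e=e(w_l)$ and $e'=e(z')/t$. Since $\|z'\|=O(t)$, both have norm $\sqrt\lambda\,o(1)$. Set $\upsilon_{n+i}=\upsilon_i$, and call an index $i\le2n$ *bad* if

$$|e_i|+|e'_i|\ge\sigma_1\lambda\upsilon_i/2 .$$

The bad part of $\upsilon$ has norm $o(1)$. At a bad index, (9) and (14) show that $|(Hw_l+c)_i|$ and $|(Hz'+c)_i|/t$ are $O(|e_i|+|e'_i|)$. The bad parts of $G_l$ and $G(z')/t$ therefore have norm $\sqrt\lambda\,o(1)$. They contribute $t\lambda\,o(1)$ to (13).

The other indices are of two kinds.

- If $i\le n$, then $(Hw_l+c)_i>0>(Hz'+c)_i$. As $w_l\ge0$, we get $(G_l)_i\ge0>G(z')_i$.
- If $i>n$, then $(G_l)_i\le-\sigma_1\lambda\upsilon_i/2$, so $z'_i\ge\sigma_1t\upsilon_i/2$. Also $(Hz'+c)_i\ge\sigma_1t\lambda\upsilon_i/2$. Hence $G(z')_i\ge\sigma_1t\upsilon_i/2$.

Summing over all indices, (13) is at least $t\lambda(3\sigma_1^2/4-o(1))>0$. So (4) fails.

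**(d) A short step restores (11).** The next trial value is $\alpha=a/\lambda$. By (10), (12) and Lemma 3.6(iii),

$$G(w_l+\alpha d_l)=-\lambda\big((0,h)+o(1)\big).$$

The left side of (4) is $\lambda^2(g_1^Th+o(1))$ and the right side is $O(\lambda)$, so this value is accepted. By (5),

$$w_{l+1}=(N_0g_0,\hat h)+o(1),\qquad NXw_{l+1}=g_1-N_0\hat h+o(1).$$

The last vector lies in the span of $\phi$ and $\psi$. By Lemma 3.6(iv), it equals $\rho^+g[\tilde\theta]$ with $\tilde\theta\in\Theta$ and $\rho^+\asymp1$.

Up to $o(1)$, the numbers $\rho^+$, $\|w_{l+1}\|$, $\|s_l\|$ and $q_{l+1}$ are positive continuous functions of $\theta$ that do not involve $K$. With Lemma 2.2, this gives the second and third conditions in (11) at $l+1$, once $K$ is large. In the original units the new scale is $\asymp\lambda\rho$, which exceeds $\rho$. So the fourth condition persists as well.

Thus $l+1\in\{k+2,k+3\}$ is a return index. In the original units, each of $w_{k+1},\dots,w_{l+1}$ has $\|NXw\|\asymp\lambda\rho$ and a nonzero residual. Since $\|N\|=1$, induction gives the stated bound, after a final decrease of $\epsilon$. The last assertion follows from $f(x)\ge\tau\|x\|$. □

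### 3.3. Other search directions

The long step does not depend on the particular form of (3).

**Theorem 3.8.** *Fix $\kappa,\gamma,\xi$, the constants $\sigma,C$ in (7), and an integer $T\ge1$. There are a matrix $A_1$, a point $0\ne w_0\in E$ and $\sigma'>0$ with the following property. Let $A=\sqrt\lambda A_1$ with $\lambda$ large, $b=0$ and $\tau=1$, so that the solution is $0$. If Steps 1–3 are run with any directions satisfying (7) and*

$$d_k\in\operatorname{span}\{w_0,\dots,w_k,\ G_0,\dots,G_k,\ G(z_0),\dots,G(z_{k-1})\},$$

*then $\|w_{k+1}\|\ge\sigma'\lambda\|w_k\|$ for all $k<T$.*

*Proof.* Divide the signal into blocks $0,\dots,2T$ of length two, and divide $u$ and $v$ accordingly. Let

$$p=\begin{pmatrix}1\\1\end{pmatrix},\qquad Q=\begin{pmatrix}3&-4\\-4&18\end{pmatrix}\succeq2I,\qquad\text{so that }Qp=\begin{pmatrix}-1\\14\end{pmatrix}.$$

For a large $D$, let $N$ be symmetric block tridiagonal with $N_{ii}=D^{2i}Q$ and $N_{i,i+1}=-D^{2i+1}I$. It is positive semidefinite, and we take $A_1=N^{1/2}$. (Appending a zero column makes $A_1$ underdetermined and changes nothing.) Then (10) holds with $e(z)=c$.

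In this proof $o(1)$ refers to $\lambda\to\infty$ with $D$ fixed. The constants in $O$ do not depend on $D$, while those in $\asymp$ may.

Start from $w_0$ equal to $(p,0)$ in block $0$ and zero elsewhere. We maintain two properties:

- $w_k$ and all earlier iterates and residuals are supported in blocks $0,\dots,2k$;
- for some $\rho\ge1$, block $2k$ of $w_k$ is $\rho((p,0)+o(1))$, and $\|w_k\|\le2\rho$.

Because $\min\{0,\tau\}=0$, the vector $G_k$ vanishes beyond block $2k+1$. By (10), that block equals $-\lambda\rho D^{4k+1}((p,0)+o(1))$, and the earlier blocks have total norm $O(\lambda\rho D^{4k})$.

The span condition makes block $2k+1$ of $d_k$ equal to $t((p,0)+o(1))$ for some $t$. For large $D$, (7) forces $t\ge\sigma\|G_k\|/2$. Hence $\|d_k\|=O(t)$ and $t\asymp\lambda\rho$. It follows that $NXd_k/t$

- equals $-D^{4k+3}(p+o(1))$ in block $2k+2$;
- equals $D^{4k+2}(Qp+O(1/D)+o(1))$ in block $2k+1$;
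- has norm $O(D^{4k+1})$ in the earlier blocks.

For $z=w_k+\kappa d_k$, (10) gives $G(z)=-\kappa\lambda(\iota(-NXd_k)+t\,o(1))$. Since $\iota(-Qp)^T(p,0)=1$,

$$-G(z)^Td_k=\kappa\lambda t^2D^{4k+2}\big(1+O(1/D)+o(1)\big).$$

The right side of (4) is $O(t^2)$, so the full step is accepted. The increment in (5) has length $\asymp t$, and its direction is that of $\iota(-NXd_k)$ up to $o(1)$. Both properties follow for $k+1$, with a new scale $\asymp\lambda\rho$. □

Since $T$ is arbitrary, no such method has a dimension-free bound on error growth that is polynomial in $\|A\|$.

### 3.4. Monotone reformulations

If a bound on $\|A\|$ is known, one can replace $(A,b,\tau)$ by $(tA,tb,t^2\tau)$ with $t\|A\|\le\sqrt2$. This leaves the minimizers of (1) unchanged. We now ask what is possible without such a bound, at the same cost per evaluation as (2).

Fix $n\ge3$ and $\tau>0$. A *one-gradient reformulation* consists of a linear map $Y:\mathbf R^\ell\to\mathbf R^n$ and a locally Lipschitz map $\Psi:\mathbf R^\ell\times\mathbf R^n\to\mathbf R^\ell$, both independent of $(A,b)$. We require that, for all data with $m<n$, $Y$ maps the zeros of

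$$\Phi(z)=\Psi\big(z,\,A^T(AYz-b)\big)$$

onto the minimizers of (1). Equation (2) is an example. Asking for the least $\ell$ is analogous to Ryu's lifting question for resolvent splittings [15].

**Theorem 3.9.** *If a one-gradient reformulation is monotone for all data, then*

$$\Psi(z,g)=\beta Y^Tg+\Psi_0(z)$$

*with a constant $\beta>0$ and a monotone map $\Psi_0$, and $\ell\ge2n$.*

*The size $\ell=2n$ is attained by*

$$\Phi(x,y)=\big(A^T(Ax-b)+P(x+y),\ \ y-P(x+y)\big), \tag{15}$$

*where $P$ is the projection onto $[-\tau,\tau]^n$. For every $A$ and $b$, Algorithm 2.1 applied to (15) with $E=\mathbf R^{2n}$ stops at, or converges R-linearly to, a pair $(x,y)$ in which $x$ solves (1).*

The map (15) is the saddle operator of a classical augmented Lagrangian [16, 17]. The new part of the theorem is its first assertion.

*Proof.* Each coordinate vector solves (1) for some data, so $Y$ is onto.

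Suppose $\varrho=(g-g')^T(x-x')>0$. Let $A$ have the two rows

$$(g-g')/\sqrt\varrho\qquad\text{and}\qquad g-\varrho^{-1}\big(g^T(x-x')\big)(g-g').$$

Then $A^TA(x-x')=g-g'$, and $g$ lies in the range of $A^T$. For a suitable $b$, the least squares gradients at $x,x'$ are therefore $g,g'$. Monotonicity for all data thus gives

$$(g-g')^TY(z-z')>0\ \Longrightarrow\ (\Psi(z,g)-\Psi(z',g'))^T(z-z')\ge0. \tag{16}$$

Let $z'$ tend to $z$ along rays. We find that $\Psi(z,g)-\Psi(z,g')$ has nonnegative inner product with every vector that has positive inner product with $Y^T(g-g')$. It is therefore a nonnegative multiple of $Y^T(g-g')$.

Summing around a nondegenerate triangle of values of $g$ shows that its three multipliers agree. Any two pairs of points are linked by such triangles. Hence $\Psi(z,g)=\beta(z)Y^Tg+\Psi_0(z)$.

For $Yz\ne Yz'$, letting $g'\to g$ in (16) gives

$$(\beta(z)-\beta(z'))\,g^TY(z-z')+(\Psi_0(z)-\Psi_0(z'))^T(z-z')\ge0\quad\text{for all }g .$$

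By continuity, $\beta$ is constant and $\Psi_0$ is monotone. Also $\beta\ne0$, since the zeros depend on the data.

For $g\in[-\tau,\tau]^n$, the data $A=g^T$, $b=-1$ have the minimizer $x=0$. So $\Psi_0(\ker Y)$ contains the $n$-dimensional set $\beta Y^T[-\tau,\tau]^n$. Locally Lipschitz maps do not raise Hausdorff dimension, so $\ell-n\ge n$.

For (15), write $x',y',P'$ for the differences of $x$, $y$ and $P(x+y)$ between two points. Firm nonexpansiveness gives $P'^T(x'+y')\ge\|P'\|^2$. The inner product in the definition of monotonicity is thus

$$\|Ax'\|^2+P'^T(x'+y')-2P'^Ty'+\|y'\|^2\ \ge\ \|Ax'\|^2+\|P'-y'\|^2\ \ge\ 0 .$$

The equation $y=P(x+y)$ is equivalent to $y\in\tau\partial\|x\|_1$. So $\Phi=0$ is the optimality condition of (1), and Lemma 3.2 applies. □

In particular, replacing the minimum in (2) by another locally Lipschitz complementarity function, such as that of Fischer and Burmeister, cannot give monotonicity for all $A$. Such a function vanishes on a half-line in its second argument, which is incompatible with $\beta>0$.

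## 4. Applications

### 4.1. Recovery of sparse signals

Let $A_0\in\mathbf R^{2\times3}$ have rows $\phi$ and $\sqrt\mu\,\psi$. Then $A_0^TA_0=N_0$ and $\|A_0\|=1$. Choose a unit vector $y^\circ\in\mathbf R^2$ with $A_0^Ty^\circ=\sigma^\circ x^\circ$ and $\sigma^\circ>0$.

Take $U=I$ and $\lambda\ge4/\epsilon$ in Theorem 3.7. Then (8) holds at the standard starting point for all $(A,b)$ near $(\sqrt\lambda A_0,y^\circ)$ and all $0<\tau\le\|A^Tb\|_\infty$. This range includes the choice $\tau=0.005\|A^Tb\|_\infty$ of [8]. So divergence already occurs on an open set of $2\times3$ problems.

The same mechanism can be placed inside a very good sensing matrix.

**Theorem 4.1.** *For all $\kappa,\gamma,\xi$ and $\Delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $n\ge Cs$, and let $\bar x\in\mathbf R^n$ be any nonzero $s$-sparse signal.*

*(i) To any matrix $B$ with $n$ columns and $\|B\|^4\le n/(Cs)$ one can append two rows, obtaining a matrix $A$ with $\Delta_{2s}(A)\le\Delta_{2s}(B)+\Delta/2$ and the following property. For $b=A\bar x$, every $0<\tau\le\|\bar x\|/\sqrt s$ and all CG parameters satisfying (6), Algorithm 2.1 applied to (2) from $\iota(A^Tb)$ gives*

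$$\|Xw_k\|\ge2^{k/3}\|\bar x\|\qquad(k\ge1).$$

*(ii) There is a matrix $A$ with the same divergence property, with $\Delta_{2s}(A)\le\Delta$, and with $m<n$ rows, where $m\le Cs\log(en/s)$.*

*Proof.* By scaling, assume $\|\bar x\|=1$. Let $S$ be a set of $s$ indices containing its support. Split the other indices into three blocks of size at least $n/4$, and let the columns of $U$ be their normalized indicator vectors. Then $U^T\bar x=0$, and every $2s$-sparse $x$ satisfies

$$\|U^Tx\|^2\le\frac4n\|x\|_1^2\le\frac{8s}n\|x\|^2. \tag{17}$$

(i) Take $\epsilon$ from Theorem 3.7 and put $\epsilon_1=\min\{\epsilon/4,\sqrt{\Delta/8}\}$. Let $\lambda$ be the largest number of the form $a/(\kappa\xi^j)$ that does not exceed $\epsilon_1^2n/(8s)$. Then $\lambda\asymp n/s$, with constants independent of $C$. Append to $B$ the two rows of

$$R=\epsilon_1y^\circ\bar x^T+\sqrt\lambda\,A_0U^T .$$

By (17), $\|Rx\|^2\le4\epsilon_1^2\|x\|^2\le(\Delta/2)\|x\|^2$ for $2s$-sparse $x$. This proves the bound on $\Delta_{2s}(A)$.

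Next,

$$\|A^TA-\lambda UN_0U^T\|\le\|B\|^2+\epsilon_1^2+2\epsilon_1\sqrt\lambda,$$

$$A^Tb=\epsilon_1\sigma^\circ\sqrt\lambda\,Ux^\circ+B^TB\bar x+\epsilon_1^2\bar x .$$

We have $\|B\|^2+\epsilon_1^2=O(\sqrt{\lambda/C})$. For large $C$, the first two conditions in (8) therefore hold, $\|w_0\|\asymp\sqrt\lambda$, and $\|w_0\|\ge1$. Finally,

$$\|c\|\le\sqrt{2n/s}+\sqrt2\|w_0\|=O(\|w_0\|),$$

which gives the third condition. Theorem 3.7 applies.

(ii) Let $B$ consist of the rows of the identity indexed by $S$, and construct $R$ as in (i).

Take a Gaussian matrix $B_2$ acting on the coordinates outside $S$, with $O_\Delta(s\log(en/s))$ rows. By [2] and Markov's inequality, with positive probability it has restricted isometry constant at most $\Delta/4$ on those coordinates and satisfies $\|B_2U\|\le3$. Fix such a $B_2$, extend it by zero columns on $S$, and put $B'=B_2(I-UU^T)$.

By (17), $\|(B'-B_2)x\|\le3\sqrt{8s/n}\,\|x\|$ for $2s$-sparse $x$. For large $C$, the matrix $A$ formed by stacking $B$, $B'$ and $R$ thus has $\Delta_{2s}(A)\le\Delta$ and the stated number of rows.

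Let $V$ be the space of signals that are constant on each of the three blocks. Then $B'V=0$, $A^TAV\subseteq V$, and $V$ contains $\bar x$ and $\mathbf 1$. Componentwise minima, linear combinations and $P_E$ preserve $V\times V$. All iterates and trial points therefore lie in $V\times V$, where the rows $B'$ have no effect. The iterates are exactly those of part (i). □

A Gaussian matrix $B$ with entries $N(0,1/m)$ and fixed ratio $m/n$ has bounded norm with high probability. Part (i) then applies with $s$ proportional to $n$. So two additional noiseless measurements, which barely change the restricted isometry constant, can make the method diverge.

### 4.2. Image restoration

Matrices formed from rows of an orthogonal wavelet transform, as in the image experiments of [8], have $\|A\|=1$. Corollary 3.4 and Lemma 3.2 give linear convergence for them. The same holds for Gaussian matrices with orthonormalized rows. The normalization matters: if the columns are instead scaled to unit length, then $G$ is never monotone when $n>5m/2$. This includes the ratio $n=4m$ of the signal experiments in [8].

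## Conclusion

The equation $\min\{z,Hz+c\}=0$ is monotone exactly when $\nu(A)\le4$. For suitable matrices of large norm, DF-MLSCD and its relatives diverge geometrically, and the restricted isometry property does not prevent this. Rescaling to $\|A\|\le\sqrt2$, or using (15), restores linear convergence.

The divergent matrices are constructed. They depend on the line search parameters and, in Theorem 4.1, on the signal, and the constants have not been optimized. We have not proved divergence for an unmodified Gaussian matrix or for other line searches. For general directions, Theorem 3.8 gives growth only over finitely many iterations.
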